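# Limits of Model-Based Case Adaptation in a Tractable Description Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptation in case-based reasoning can be treated as ABox revision. Chang, Sattler and Gu showed that in $\mathcal{EL}_\bot$ the two symbol-based semantics of model-based revision can have results that no finite list of ABoxes expresses. They gave instead an algorithm with another reading of minimal change, which is exponential at bounded role depth. We determine what it would cost to follow these two semantics. Over domains of arbitrary cardinality, expressibility of the result is many-one equivalent to validity in full second-order logic, and for one input it is equivalent to the continuum hypothesis. Existence of a best approximation by a single ABox is 2ExpTime-complete. Written over the input signature, this ABox can need triply exponential size, already for inputs of role depth one. Keeping only the consequences of role depth at most two can still need doubly exponential size. In both size bounds the number of exponentials is optimal.

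## 1 Introduction

Description logics (DLs) of the $\mathcal{EL}$ family describe relational structures and admit polynomial-time reasoning [1]. This makes them attractive for case-based reasoning, where a stored solution is retrieved and then adapted to a new problem. Lieber [15] proposed to treat adaptation as belief revision: the stored solution should change as little as the new problem permits.

Chang, Sattler and Gu [7] carried this proposal over to $\mathcal{EL}_\bot$. They first examined model-based approaches, which give minimal change a precise and syntax-independent meaning. Of four such semantics, they found the two *atom-based* ones questionable. They rejected the two *symbol-based* ones because the result of one example cannot be expressed by finitely many ABoxes. Their own algorithm deletes assertions from a depth-bounded model. It takes exponential time at bounded role depth, and its minimality is argued informally.

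One inexpressible example leaves room for improvement. An algorithm might recognize the expressible inputs and solve them exactly. It might return the strongest ABox that holds in all selected models, as has been studied for *DL-Lite* [8,13]. Or it might do so up to a fixed role depth, in the spirit of [7]. We determine the cost of all three options under both symbol-based semantics.

Firstly, recognizing the expressible inputs is exactly as hard as second-order validity when domains may have any cardinality, as in [7]. This holds although a list of ABoxes that is correct whenever any list is correct can be computed in exponential time. Secondly, existence of a strongest single ABox is 2ExpTime-complete, and its worst-case size over the input signature is triply exponential. Finally, a fixed depth bound of at least two saves exactly one exponential in size. These size bounds need no complexity-theoretic assumption.

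## 2 The Description Logic $\mathcal{EL}_\bot$

Concepts are given by $C::=\top\mid\bot\mid A\mid C\sqcap C\mid\exists r.C$. A TBox $\mathcal T$ is a finite set of inclusions $C\sqsubseteq D$, and an ABox is a finite set of assertions $C(a)$ and $r(a,b)$. The semantics is the usual one, with arbitrary non-empty domains. We write $mod(\mathcal T,\mathcal B)$ for the class of models of $\mathcal T$ and an ABox $\mathcal B$, and $sub(\mathcal T)$ for the subconcepts of $\mathcal T$. Role depth is the nesting depth of $\exists$. Size is measured with concepts written out as terms. The logic $\mathcal{ALC}$ adds negation, and hence $\sqcup$ and $\forall$.

All concepts, assertions and interpretations are over the finite signature of the input under discussion. Let $As(\mathcal I)$ be the set of assertions true in $\mathcal I$, let $Th(d)$ be the set of $\mathcal{EL}_\bot$-concepts true at an element $d$, and let $Con(D)=\{C\mid\mathcal T\models D\sqsubseteq C\}$. For elements of possibly different interpretations, $d\preceq e$ means $Th(d)\subseteq Th(e)$, and $d\approx e$ means $Th(d)=Th(e)$.

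We use three standard facts; see [1,12,16].

**(F1)** A *simulation* is a relation $\rho$ such that, whenever $d\,\rho\,e$, every concept name true at $d$ is true at $e$, and every $r$-successor of $d$ is related to an $r$-successor of $e$. Every simulation is contained in $\preceq$. Between finite interpretations, $\preceq$ is itself a simulation and is computable in polynomial time.

**(F2)** A tuple in a direct product satisfies a concept iff all its components do. Hence products of models of $\mathcal T$ are models of $\mathcal T$.

**(F3)** Consistency of $(\mathcal T,\mathcal B)$ is decidable in polynomial time. In the consistent case one can compute in polynomial time a *canonical model*, which satisfies exactly the entailed assertions. Its elements are the individual names, one node for each occurrence of $\exists$ in $\mathcal B$, and an element $x_D$ with $Th(x_D)=Con(D)$ for each $D\in sub(\mathcal T)$ satisfiable w.r.t. $\mathcal T$. Each edge is a role assertion of $\mathcal B$, or is an edge in the syntax tree of a concept assertion of $\mathcal B$, or ends in some $x_D$.

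## 3 Formalization of Model-Based Adaptation

We follow [7, Sections 3 and 4.1].

**Definition 1.** An *adaptation setting* $(\mathcal T,\mathcal A,\mathcal N)$ consists of a TBox, an ABox $\mathcal A$ for the retrieved solution, and an ABox $\mathcal N$ for the new problem. We assume that each of the two ABoxes is consistent with $\mathcal T$.

A *pair* $(\mathcal I,\mathcal J)$ consists of $\mathcal I\in mod(\mathcal T,\mathcal A)$ and $\mathcal J\in mod(\mathcal T,\mathcal N)$ with the same domain and the same interpretation of individual names. Its *distance* is the set of concept and role names $X$ with $X^{\mathcal I}\ne X^{\mathcal J}$.

An *optimal set* is a distance that is minimal among the distances of all pairs. Minimality refers to inclusion under the semantics $\mathcal G^s_\subseteq$, and to cardinality under $\mathcal G^s_\sharp$. For optimal $S$, let $\mathcal M_S$ be the class of all $\mathcal J$ occurring in a pair $(\mathcal I,\mathcal J)$ of distance $S$. The *result* $\mathcal M$ is the union of these classes.

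Pairs always exist, since two models can be pulled back to the product of their domains. Every statement below holds for each of the two semantics.

**Definition 2.** Consider ABoxes over the signature of the setting.

- An *exact solution* is a finite list $\mathcal B_1,\dots,\mathcal B_m$ with $\mathcal M=\bigcup_i mod(\mathcal T,\mathcal B_i)$.
- A *best approximation* is an ABox that is true throughout $\mathcal M$ and, together with $\mathcal T$, entails every assertion true throughout $\mathcal M$.
- A *depth-$k$ approximation* is defined likewise, but has to entail only those assertions of role depth at most $k$.

Exact solutions are the notion of expressibility used in [7]. A best approximation entails $\mathcal N$, is consistent with $\mathcal T$, and is equivalent to $\mathcal A\cup\mathcal N$ when there is no conflict.

## 4 Existing Tools for Describing the Result

An ABox $\mathcal B$ *axiomatizes* a model $\mathcal U$ of $\mathcal T$ if the assertions entailed by $(\mathcal T,\mathcal B)$ are exactly those in $As(\mathcal U)$. A *least model* for an optimal set $S$ is a finite $\mathcal U_S\in\mathcal M_S$ with $As(\mathcal U_S)\subseteq As(\mathcal J)$ for all $\mathcal J\in\mathcal M_S$.

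**Proposition 1.** *The optimal sets can be listed in exponential time, and a least model for each can be computed in polynomial time. For any choice of least models, the best approximations are exactly the ABoxes that axiomatize their product.*

Let $\mathcal U$ be a finite model of $\mathcal T$. An edge $(d,r,e)$ is *maximal* if every $r$-successor $e'$ of $d$ with $e\preceq e'$ satisfies $e\approx e'$. An element $e$ is *covered* if $Th(e)=Con(D)$ for some $D\in sub(\mathcal T)$. A finite or infinite path $a^{\mathcal U}r_1d_1r_2d_2\cdots$ with at least one edge is *essential* if

- all its edges are maximal,
- no $d_i$ is covered, and
- there is no individual name $b$ with $\mathcal U\models r_1(a,b)$ and $d_1\approx b^{\mathcal U}$.

Its *word* is $r_1r_2\cdots$. The next statement is a variant of known criteria for most specific concepts [20] and optimal ABox approximations [2]. We prove it in the form that we need.

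**Proposition 2.** *Let $\mathcal U$ be a finite model of $\mathcal T$.*

1. *If $\mathcal B$ axiomatizes $\mathcal U$, then the word of each essential path from $a$ labels a path from the root in the syntax tree of some $C(a)\in\mathcal B$.*
2. *$\mathcal U$ is axiomatizable iff it has no infinite essential path. This is decidable in polynomial time, and an axiomatization, if there is one, is computable in exponential time.*

*Example 1.* The inexpressible setting of [7] has $\mathcal T=\{A\sqsubseteq\exists R.A,\ A\sqsubseteq C,\ E\sqcap\exists R.A\sqsubseteq\bot\}$, $\mathcal A=\{A(a)\}$ and $\mathcal N=\{E(a)\}$. Its only optimal set is $\{A,E\}$. In one least model, $a$ carries $E$ and $C$ and has an $R$-edge to an element that carries only $C$ and has an $R$-loop. This element is not covered, so there is an infinite essential path. Thus the setting also lacks a best approximation. ∎

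## 5 Bounds for Adaptation Based on $\mathcal{EL}_\bot$

This section gives the theorems and the constructions behind the lower bounds. The proofs are in the appendix.

### 5.1 Exact Solutions

Consider the following algorithm. For each optimal set $S$, test whether $\mathcal U_S$ is axiomatizable, and if so output an axiomatization $\mathcal B_S$.

**Theorem 1.** *This algorithm runs in exponential time. If the setting has an exact solution, then the output is one.*

What remains is to tell whether the output is correct.

**Theorem 2.** *Over domains of arbitrary cardinality, existence of an exact solution is many-one equivalent to validity in full second-order logic. Hardness holds for settings with one individual name, one optimal set, and $\mathcal A=\{\exists s.\top(a)\}$.*

There is a second-order sentence that, provably in ZFC, is valid iff the continuum hypothesis holds [19]. Our reduction is verified in ZFC, which gives the following.

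**Corollary 1.** *There is an adaptation setting that, provably in ZFC, has an exact solution iff the continuum hypothesis holds.*

The reduction passes through $\mathcal{ALC}$. Let $H$ be an $\mathcal{ALC}$-concept in which a non-empty set of concept names is declared *free*. An interpretation $\mathcal F$ with an element $o$ *refutes* $H$ if no reinterpretation of the free names makes $H$ true at $o$. Lemma 2 reduces second-order satisfiability to refutability.

Write $H$ with $\top,\neg,\sqcap,\exists$. Take new concept names $W,O$, new role names $s,t$, and a new role name $s_C$ for each subconcept $\neg C$ of $H$. Define
$$\top^*=\top,\quad A^*=A,\quad (C\sqcap D)^*=C^*\sqcap D^*,\quad(\exists r.C)^*=\exists r.(W\sqcap C^*),\quad(\neg C)^*=\exists s_C.O .$$
The TBox contains the following inclusions, for all roles $s_C$ and all free names $X$:
$$W\sqcap O\sqsubseteq\bot,\tag{1}$$
$$W\sqsubseteq\exists s_C.\top,\qquad W\sqcap\exists s_C.W\sqsubseteq C^*,\qquad W\sqcap\exists s_C.O\sqcap C^*\sqsubseteq\bot,\tag{2}$$
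$$\exists s.W\sqsubseteq\exists t.(W\sqcap H^*),\qquad\exists s.O\sqsubseteq\exists t.(W\sqcap H^*),\tag{3}$$
$$\exists s.\top\sqcap X\sqsubseteq\bot,\qquad\exists s.\top\sqcap\exists s_C.\top\sqsubseteq\bot.\tag{4}$$
Let $\mathcal A=\{\exists s.\top(a)\}$. Let $\mathcal N$ consist of $O(a)$, $\exists t.W(a)$, all $X(a)$ with $X$ free, and all $\exists s_C.\top(a)$.

When $W$ and $O$ cover the domain, (2) implements negation and (3) demands that $H$ be made true. One isolated element outside $W$ and $O$ lifts this demand, and no ABox can detect that element.

### 5.2 Best Approximations

**Theorem 3.** *Existence of a best approximation is 2ExpTime-complete. Hardness holds for settings of role depth one with two individual names, whose optimal sets contain only concept names.*

**Theorem 4.** *A best approximation, if one exists, can be computed in triply exponential time. For each $n\ge1$ there is a setting of size polynomial in $n$, restricted as in Theorem 3, that has a best approximation, and every best approximation of it has role depth at least $2^{2^n-1}$ and at least $2^{2^{2^n-1}}$ occurrences of $\exists$.*

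The idea is that $n$ independent conflicts produce $2^n$ optimal sets. The least model for each of them acts as one cell of a tape, so their product holds the whole tape. All cells must be described by one small TBox, and each learns its address from the names that revision leaves unchanged.

A *cell system* consists of

- a number $n\ge1$, given in unary;
- a finite set $Q$ of states with an initial state $q_0$;
- a finite alphabet $\Gamma$ containing three distinct letters $\mathsf{win},\mathsf{all}_0,\mathsf{all}_1$;
- a map $\iota:\Gamma\to\{1,\dots,n\}$ and a partial map $\delta:Q\times\Gamma\times\{0,1\}\to Q$.

A *configuration* is a map $c:\{0,1\}^n\to Q$, and $c_0$ is the constant map with value $q_0$. A letter $\gamma$ is *enabled* at $c$ if
$$(c\gamma)(v)=\delta(c(v),\gamma,v_{\iota(\gamma)})$$
is defined for every $v$. A *run* is a finite or infinite word whose letters can be applied in turn from $c_0$. Let $Win$ be the least set containing every $c$ that satisfies, for both $j=0$ and $j=1$,

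$(\ast_j)$  $\mathsf{win}$ is enabled at $c$, or some $\gamma\ne\mathsf{all}_j$ is enabled at $c$ with $c\gamma\in Win$.

The *setting of a cell system* has role names $\Gamma\cup\{r\}$. Its concept names are $P_{q,i,\beta}$, $X_{i,\beta}$, $Ok$, $G$, $Z$, $D_0$, $D_1$, $E$ and $F$, where $q\in Q$, $1\le i\le n$ and $\beta\in\{0,1\}$. Abbreviate $Z\sqcap Ok$ by $Y$. The TBox contains the following, for all indices and all $\gamma\in\Gamma$:
$$P_{q,i,\beta}\sqsubseteq G\sqcap X_{i,\beta},\qquad X_{i,\beta}\sqsubseteq Ok,\tag{5}$$
$$P_{q,i,\beta}\sqsubseteq\exists\gamma.P_{q',\iota(\gamma),\beta'}\quad\text{whenever }\delta(q,\gamma,\beta')=q',\tag{6}$$
$$G\sqsubseteq\exists\gamma.Z,\qquad Z\sqsubseteq G\sqcap\exists\gamma.Y,\tag{7}$$
$$D_j\sqsubseteq G\sqcap Ok\sqcap\exists\mathsf{all}_j.Y,\qquad D_j\sqsubseteq\exists\gamma.D_0\sqcap\exists\gamma.D_1\quad(\gamma\ne\mathsf{win}),\tag{8}$$
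$$F\sqcap Ok\sqsubseteq\bot,\qquad E\sqcap P_{q,i,\beta}\sqsubseteq\bot,\qquad E\sqcap X_{i,0}\sqcap X_{i,1}\sqsubseteq\bot.\tag{9}$$
The ABoxes are
$$\mathcal A=\{Ok(a),\ \exists r.P_{q_0,1,0}(a)\}\cup\{P_{q,i,\beta}(b)\mid\text{all }q,i,\beta\},$$
$$\mathcal N=\{F(a),\ \exists r.D_0(a),\ \exists r.D_1(a),\ E(b),\ Y(b)\}.$$

In (6) a cell guesses one bit of its address, and by (5) it keeps $Ok$ after revision only if the guess is right. By (7), whatever follows a wrong guess is already implied by the TBox. The inclusions (8) model an opponent who forbids one of $\mathsf{all}_0,\mathsf{all}_1$ before each move.

### 5.3 An Example at Bounded Depth

**Theorem 5.** *For each fixed $k$, a depth-$k$ approximation always exists and can be computed in doubly exponential time. For each $n\ge1$ there is a setting of size polynomial in $n$ and role depth two, with no role name in its TBox, in which every depth-2 approximation has at least $2^{2^n}$ occurrences of $\exists$.*

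*Example 2.* The lower bound uses concept names $L_{i,\beta}$ and $X_{i,\beta}$ for $1\le i\le n$ and $\beta\in\{0,1\}$. Let $K$ be the conjunction of all of them. Let $K_{i,\beta}$ be the conjunction of $X_{i,\beta}$ and all $L$-names except $L_{i,\beta}$. For $j\in\{0,1\}$ put
$$C_j=\exists s_j.K\sqcap\mathop{\sqcap}_{i,\beta}\exists s_{1-j}.K_{i,\beta}.$$
The TBox consists of all $X_{i,\beta}\sqsubseteq Ok$, all $E\sqcap X_{i,0}\sqcap X_{i,1}\sqsubseteq\bot$, and $F\sqcap Ok\sqsubseteq\bot$. The ABox $\mathcal A$ consists of $Ok(a)$, $\exists r.C_0(a)$, $\exists r.C_1(a)$ and all $X_{i,\beta}(b)$. Finally, $\mathcal N=\{F(a),E(b)\}$. A depth-2 approximation must give $a$ a separate $r$-successor for each Boolean function of $n$ variables. ∎

## 6 Discussion and Related Work

The symbol-based semantics are those studied for *DL-Lite* in [13,21]. That work establishes inexpressibility, and approximations of instance-level change are developed in [8,13]. For $\mathcal{EL}_\bot$, the closest result is the example of [7] recalled above. To our knowledge, neither of our two existence problems has been classified before.

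Our bounds do not contradict the running time proved in [7], whose algorithm returns a list under a different notion of minimality. They show that this running time is lost, even at role depth two, once a single ABox must keep all depth-2 conclusions of symbol-based revision.

The closest relatives of Theorem 2 are the undecidability results for model-theoretic inseparability of $\mathcal{EL}$ TBoxes [14,16]. From that line of work we borrow the idea of simulating Boolean operators through the choice of an expansion. There, two TBoxes and a signature are given. Here one TBox governs both sides, minimal change selects the signature, and we obtain the exact degree. Lemma 1 is a normal form for Hintikka's reduction of second-order logic [11]. Lemma 2 is a variant of Thomason's reduction to modal logic [18], proved here with a spy point [5]. We claim no novelty for these two lemmas. The new steps are the transfer to $\mathcal{EL}_\bot$ revision and the matching upper bound.

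For optimal ABox repairs in $\mathcal{EL}$, existence is decidable in exponential time, and the repairs are computable in doubly exponential time [2]. For least common subsumers of explicitly listed $\mathcal{EL}$-concepts under a TBox, existence is ExpTime-complete [12]. The lower bounds of Theorems 3 and 4 lie one exponential above these upper bounds. Triply exponential growth is known for uniform interpolants of $\mathcal{EL}$ TBoxes [17]. Our growth has a different cause, since a single optimal set costs only one exponential by Propositions 1 and 2.

Products as least common subsumers go back to [3], and Example 2 is a succinct version of the exponential growth shown there. Encoding alternation by simulation of a product follows [9,10]. Cell systems resemble the uniformly controlled populations of [4]. What we add is the use of minimal change to generate exponentially many individually addressed factors from a polynomial input.

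## 7 Conclusion and Future Work

Under the two symbol-based semantics, exact solutions in $\mathcal{EL}_\bot$ can be computed in exponential time when they exist, but their existence is as hard as second-order validity. Passing to single-ABox approximations restores decidability at a triply exponential cost in size, or a doubly exponential cost at fixed depth.

We have not treated the atom-based semantics, nor outputs that use auxiliary names or share subterms. It would also be useful to find restrictions on the TBox under which exact solutions can be recognized.

## Appendix. Proofs of the Propositions and Theorems

**Proof of Proposition 1.** For a set $S$ of names, obtain $\mathcal T^S$ and $\mathcal A^S$ by replacing each name in $S$ with a fresh copy. Put $\mathcal K_S=(\mathcal T\cup\mathcal T^S,\mathcal N\cup\mathcal A^S)$. Models of $\mathcal K_S$ correspond to pairs whose distance is contained in $S$. So the optimal sets are the minimal $S$ for which $\mathcal K_S$ is consistent, and by (F3) they can be listed in exponential time.

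For optimal $S$, the class $\mathcal M_S$ consists of the models of $\mathcal K_S$ with the copies forgotten. The canonical model of $\mathcal K_S$ therefore yields a least model. The assertions true throughout $\mathcal M$ are those in $\bigcap_S As(\mathcal U_S)$. By (F2), these are the assertions true in the product, which is a model of $\mathcal T$. ∎

**Proof of Proposition 2.** (1) Let $\mathcal V$ be the canonical model of $(\mathcal T,\mathcal B)$. Then $a^{\mathcal U}\approx a^{\mathcal V}$.

Suppose that $d\approx x$ with $x$ in $\mathcal V$, and that $(d,r,e)$ is a maximal edge of $\mathcal U$. By (F1) there are $r$-successors $x'$ of $x$ and $e'$ of $d$ with $e\preceq x'\preceq e'$. Maximality gives $e\approx x'$.

An essential path is therefore matched by a path $a\,r_1x_1r_2x_2\cdots$ in $\mathcal V$ with $x_i\approx d_i$. No $x_i$ has the form $x_D$, because $d_i$ is not covered. The first edge is not a role assertion, by the last condition on essential paths. By (F3), the path descends in the syntax tree of an assertion $C(a)\in\mathcal B$.

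(2) By (1), an infinite essential path excludes an axiomatization. Suppose there is none. Then no essential path repeats an element among its $d_i$.

For covered $e$, choose $C_e\in sub(\mathcal T)$ with $Con(C_e)=Th(e)$. If $e$ ends an essential path, let $C_e$ be the conjunction of the names true at $e$ and of $\exists r.C_{e'}$ for all maximal edges $(e,r,e')$. Each such $e'$ is covered or ends a longer essential path. So the recursion has depth at most $|\Delta^{\mathcal U}|$ and takes exponential time.

By induction, $Con(C_e)=Th(e)$. Indeed, $e$ satisfies $C_e$ in a model of $\mathcal T$, and every existential restriction true at $e$ has a witness along a maximal edge.

Let $\mathcal B$ contain all role assertions and concept-name assertions true in $\mathcal U$. For each maximal edge $(a^{\mathcal U},r,e)$, add $\exists r.C_e(a)$ unless $e\approx b^{\mathcal U}$ for some $b$ with $\mathcal U\models r(a,b)$. Then $\mathcal U\models\mathcal B$. An induction on $C$, again with witnesses along maximal edges, shows that $(\mathcal T,\mathcal B)$ entails every $C(a)\in As(\mathcal U)$.

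Finally, (F1) and (F3) identify the maximal edges and the covered elements in polynomial time. The test is then a search for a reachable cycle. ∎

**Proof of Theorem 1.** The running time follows from Propositions 1 and 2. Let $\mathcal B'_1,\dots,\mathcal B'_m$ be an exact solution.

Suppose $\mathcal B_S$ is output. Since $\mathcal U_S\in\mathcal M$, it satisfies some $\mathcal B'_i$. Hence $(\mathcal T,\mathcal B_S)\models\mathcal B'_i$, and so $mod(\mathcal T,\mathcal B_S)\subseteq\mathcal M$.

Conversely, let $\mathcal J\in\mathcal M$. Among the optimal $S$ with $As(\mathcal U_S)\subseteq As(\mathcal J)$, choose one for which $As(\mathcal U_S)$ is inclusion-minimal. Take $i$ with $\mathcal U_S\models\mathcal B'_i$. The canonical model $\mathcal V$ of $(\mathcal T,\mathcal B'_i)$ belongs to $\mathcal M$, so for some optimal $S'$,
$$As(\mathcal U_{S'})\subseteq As(\mathcal V)\subseteq As(\mathcal U_S).$$
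By the choice of $S$, these three sets are equal. Thus $\mathcal B'_i$ axiomatizes $\mathcal U_S$. So $\mathcal B_S$ is output, and $\mathcal J\models\mathcal B_S$. ∎

Theorem 2 needs two lemmas.

**Lemma 1.** *From a second-order sentence $\varphi$ one can compute an equisatisfiable finite set $\Phi$ of sentences over unary and binary relation symbols, each of one of these forms:*

- (a) $\forall x_1\dots x_k\,\neg(\lambda_1\wedge\dots\wedge\lambda_m)$, *where the $\lambda_j$ are literals, possibly with equality;*
- (b) $\forall x_1\dots x_k\,\exists y\,\bigwedge_i r_i(y,x_i)$;
- (c) $\forall X\,\exists y\,\forall x\,\big(K(x)\to(\varepsilon(y,x)\to X(x))\wedge(\bar\varepsilon(y,x)\to\neg X(x))\big)$.

*Proof.* We may assume that $\varphi$ is relational. Take new unary symbols $V,K$, binary symbols $\varepsilon,\bar\varepsilon$, and an $m$-ary function symbol $g_m$ for each arity $m$ of a relation variable. Relativize the individual quantifiers of $\varphi$ to $V$. Replace each relation variable $R$ by an unrelativized individual variable $y_R$, and each atom $R(\bar x)$ by $\varepsilon(y_R,g_m(\bar x))$.

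Let $\psi$ be this first-order sentence together with the statements that $V$ is non-empty, that each $g_m$ maps $V^m$ injectively into $K$, and that $\bar\varepsilon$ is the complement of $\varepsilon$. In a model of $\psi$ and (c), every relation on $V$ of a relevant arity is represented by an element, so $V$ is a model of $\varphi$. Conversely, a model of $\varphi$ extends to an infinite model of $\psi$ and (c): add codes for tuples, all sets of codes, and infinitely many further elements.

Skolemize $\psi$ into a universal sentence. Using dummy arguments, give all function symbols, and all relation symbols other than $K,\varepsilon,\bar\varepsilon$, one arity $k\ge1$. Introduce binary symbols $r_1,\dots,r_k$ and write $code(y,\bar x)$ for $\bigwedge_i r_i(y,x_i)$. Introduce a binary symbol $r_g$ for each function symbol $g$, and a unary symbol $A_R$ for each of those relation symbols $R$. Add $\forall\bar x\,\exists y\,code(y,\bar x)$ and all $\forall y\,\exists z\,r_g(z,y)$. These have form (b).

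Working from the inside out, replace each term $g(\bar x)$ by a new variable $z$ under the premise $code(y,\bar x)\wedge r_g(z,y)$. Replace each atom $R(\bar x)$ by $A_R(y)$ under the premise $code(y,\bar x)$. All new variables are universally quantified, and the premises guard the whole matrix. Conjunctive normal form now gives sentences of form (a).

An infinite model of the Skolemized sentence and (c) yields a model of the result, by coding $k$-tuples injectively as elements. Conversely, given a model of the result, choose one code for each tuple and one $r_g$-value for each code. This recovers a model of the Skolemized sentence and (c). ∎

**Lemma 2.** *From a second-order sentence $\varphi$ one can compute an $\mathcal{ALC}$-concept $H$ with free names such that $H$ is refutable iff $\varphi$ is satisfiable.*

*Proof.* Treat the symbols of $\Phi$ as concept and role names. Add roles $u,\ell$ and free names $X,X_1,X_2,\dots$. Given $(\mathcal F,o)$, let $\Omega$ be the set of $u$-successors of $o$. The concept $H$ is a disjunction, so it is refuted iff no disjunct can be made true at $o$.

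The first disjuncts are $\forall u.\bot$ and, for each role $r\neq u$, the concept $\forall u.X\sqcap\exists u.\exists r.\neg X$. None of them can be made true iff $\Omega$ is non-empty and closed under all roles other than $u$. Assume this from now on.

The next two disjuncts are
$$\exists u.X\sqcap\forall u.(\neg X\sqcup\exists\ell.X),$$
$$\exists u.(X_1\sqcap\neg X_2\sqcap\forall\ell.\neg X_2)\sqcap\exists u.(X_2\sqcap\forall\ell.\neg X_1).$$
The first can be made true iff $\Omega$ contains an infinite $\ell$-path, with repetitions allowed. The second can be made true iff two distinct elements of $\Omega$ have no $\ell$-edge between them in either direction. Assume that neither is the case.

Put $\hat X_i=X_i\sqcap\forall\ell.\neg X_i$. This concept holds at no more than one element of $\Omega$, since any two are joined by an $\ell$-edge. If $X_i$ is interpreted as $\{d\}$ with $d\in\Omega$, then it holds at $d$, since $d$ has no $\ell$-loop. So $\hat X_i$ serves as a variable ranging over $\Omega$. Translate literals by
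$$\tau(A(x_i))=\exists u.(\hat X_i\sqcap A),\qquad\tau(r(x_i,x_j))=\exists u.(\hat X_i\sqcap\exists r.\hat X_j),$$
$$\tau(x_i=x_j)=\exists u.(\hat X_i\sqcap\hat X_j),\qquad\tau(\neg\alpha)=\neg\tau(\alpha).$$
For each sentence of $\Phi$, add one disjunct according to its form:

- (a) $\ \exists u.\hat X_1\sqcap\dots\sqcap\exists u.\hat X_k\sqcap\tau(\lambda_1)\sqcap\dots\sqcap\tau(\lambda_m)$;
- (b) $\ \exists u.\hat X_1\sqcap\dots\sqcap\exists u.\hat X_k\sqcap\neg\exists u.(\exists r_1.\hat X_1\sqcap\dots\sqcap\exists r_k.\hat X_k)$;
- (c) $\ \forall u.\big(\exists\varepsilon.(K\sqcap\neg X)\sqcup\exists\bar\varepsilon.(K\sqcap X)\big)$.

Each can be made true iff its sentence fails in the restriction of $\mathcal F$ to $\Omega$. Hence a refutation yields a model of $\Phi$.

Conversely, well-order a model of $\Phi$ and let $\ell$ lead from each element to all smaller ones. Add a new element $o$ with $u$-edges to all old elements. The result refutes $H$. ∎

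**Proof of Theorem 2.** *Upper bound.* Run the algorithm of Theorem 1. The class $\mathcal M$ is defined by a second-order sentence: the disjunction, over all optimal $S$, of $\mathcal K_S$ with its copied names existentially quantified. The union of the classes $mod(\mathcal T,\mathcal B_S)$ is defined by a first-order sentence. By Theorem 1, an exact solution exists iff the equivalence of these two sentences is valid.

*Lower bound.* Given $\varphi$, apply Lemma 2 to $\neg\varphi$ and build the setting (1)–(4). We show that it has an exact solution iff $H$ is not refutable.

Let $S$ consist of $s$, all $s_C$ and all free names. By (4) and the two ABoxes, the members of any pair differ at $a$ on every name of $S$.

Write $\mathcal I_W$ for the restriction of $\mathcal I$ to $W^{\mathcal I}$, and consider the property
$$d\in(C^*)^{\mathcal I}\iff d\in C^{\mathcal I_W}\qquad\text{for all }d\in W^{\mathcal I}\text{ and all subconcepts }C\text{ of }H.\tag{10}$$
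It follows by induction on $C$ in each of two situations. Only the case of negation needs an argument.

(i) Suppose $\mathcal I$ satisfies (2), and $W^{\mathcal I}\cup O^{\mathcal I}$ is the whole domain. If $d$ has an $s_C$-successor in $O$, then $d\notin(C^*)^{\mathcal I}$. Otherwise it has one in $W$, and then $d\in(C^*)^{\mathcal I}$.

(ii) Suppose $\mathcal I$ satisfies (1) and $O(a)$, and the roles $s_C$ are *standard*. This means that each $d\in W^{\mathcal I}$ has one $s_C$-edge, to itself if $d\in C^{\mathcal I_W}$ and to $a^{\mathcal I}$ otherwise, and that there are no other $s_C$-edges. The case of negation is then immediate, and (10) implies (2).

Now take any $\mathcal J\in mod(\mathcal T,\mathcal N)$ and any element $e$. Define $\mathcal I$ from $\mathcal J$ by reinterpreting the free names as arbitrary subsets of $W^{\mathcal J}$, making the roles $s_C$ standard, and putting $s^{\mathcal I}=\{(a^{\mathcal J},e)\}$. Then $\mathcal I$ agrees with $\mathcal J$ outside $S$. It satisfies $\mathcal A$, (1) and (2), and it satisfies (4) because $a^{\mathcal J}\notin W^{\mathcal J}$. It also satisfies (3) under either of these conditions:

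- (α) $e\notin W^{\mathcal J}\cup O^{\mathcal J}$;
- (β) some $t$-successor of $a^{\mathcal J}$ lies in $H^{\mathcal I_W}$.

For any $(\mathcal F,o)$, define $\mathcal J_{\mathcal F}$ by adding a new element $a$ and putting $W=\Delta^{\mathcal F}$, $O=\{a\}$, $t=\{(a,o)\}$ and $s=\emptyset$. Make the roles $s_C$ standard. Then add $a$ to every free name and give it an $s_C$-loop for every $C$. These additions do not affect (2), so $\mathcal J_{\mathcal F}\in mod(\mathcal T,\mathcal N)$.

Let $\mathcal J^+_{\mathcal F}$ have one further element, with no names and no edges. It is also a model of $(\mathcal T,\mathcal N)$, and by (α) it occurs in a pair of distance $S$. Hence $S$ is the only optimal set, and $\mathcal J^+_{\mathcal F}\in\mathcal M$.

Suppose $H$ is not refutable. In any $\mathcal J\in mod(\mathcal T,\mathcal N)$, the individual $a$ has a $t$-successor in $W$, and the free names can be chosen so that (β) holds. Thus $\mathcal M=mod(\mathcal T,\mathcal N)$, and $\mathcal N$ alone is an exact solution.

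Suppose $(\mathcal F,o)$ refutes $H$. If $(\mathcal I,\mathcal J_{\mathcal F})$ were a pair of distance $S$, then $W$ and $O$ would cover the domain of $\mathcal I$. So $\mathcal A$ and (3) would give $o\in(H^*)^{\mathcal I}$, and (i) would give $o\in H^{\mathcal I_W}$. But $\mathcal I_W$ agrees with $\mathcal F$ on all non-free names of $H$, a contradiction. So $\mathcal J_{\mathcal F}\notin\mathcal M$, while $\mathcal J^+_{\mathcal F}\in\mathcal M$. These two models of $\mathcal T$ satisfy the same ABoxes, so there is no exact solution. ∎

*Remark.* Some authors fix a countably infinite domain [21]. The problem then remains undecidable. For first-order $\varphi$, sentence (c) can be omitted from Lemma 1. If $H$ is then refutable, the Löwenheim–Skolem theorem gives a countably infinite refutation, so the same proof reduces first-order validity.

Theorems 3 and 4 need three lemmas. The first identifies the least models for the setting of a cell system.

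For $v\in\{0,1\}^n$, let $S_v$ consist of $E$, $F$, $Ok$, all $P_{q,i,\beta}$, and $X_{i,1-v_i}$ for each $i$. Let $\mathcal U_v$ have the elements $a,b,z,y,d_0,d_1$ and all $p_{q,i,\beta}$. Its edges do not depend on $v$:

- $a$ has $r$-edges to $p_{q_0,1,0}$, $d_0$ and $d_1$;
- $p_{q,i,\beta}$ has a $\gamma$-edge to $z$ for every $\gamma$, and a $\gamma$-edge to $p_{q',\iota(\gamma),\beta'}$ whenever $\delta(q,\gamma,\beta')=q'$;
- $z$ and $y$ have $\gamma$-edges to both $z$ and $y$ for every $\gamma$;
- $d_j$ has a $\gamma$-edge to $z$ for every $\gamma$, an $\mathsf{all}_j$-edge to $y$, and $\gamma$-edges to $d_0,d_1$ for $\gamma\neq\mathsf{win}$;
- $b$ has a $\gamma$-edge to each $\gamma$-successor of $y$ or of any $p_{q,i,\beta}$.

The concept names are as follows.

| Element | Names in $\mathcal U_v$ |
|---|---|
| $a$ | $F$ |
| $b$ | $E,G,Z,Ok$ and all $X_{i,v_i}$ |
| $z$ | $G,Z$ |
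| $y$ | $G,Z,Ok$ |
| $d_j$ | $G,Ok,D_j$ |
| $p_{q,i,\beta}$ with $\beta=v_i$ | $G,Ok,X_{i,\beta}$ |
| $p_{q,i,\beta}$ with $\beta\ne v_i$ | $G$ |

**Lemma 3.** *The optimal sets are exactly the $S_v$, and $\mathcal U_v$ is a least model for $S_v$. In $\mathcal U_v$ we have $Th(z)=Con(Z)$, $Th(y)=Con(Y)$ and $Th(d_j)=Con(D_j)$.*

*Proof.* By (5), (9) and the ABoxes, the members of any pair differ on $F$ and $Ok$ at $a$. At $b$ they differ on $E$, on every $P_{q,i,\beta}$, and on at least one of $X_{i,0},X_{i,1}$ for each $i$. So every distance contains some $S_v$.

Inspection of (5)–(9) shows that $\mathcal U_v\in mod(\mathcal T,\mathcal N)$. Define $\mathcal I$ from $\mathcal U_v$ by emptying $E$ and $F$, making $Ok$ true everywhere except at $z$, and putting
$$P_{q,i,\beta}^{\mathcal I}=\{b,p_{q,i,\beta}\},\qquad X_{i,\beta}^{\mathcal I}=\{b\}\cup\{p_{q,i,\beta}\mid q\in Q\}.$$
Then $(\mathcal I,\mathcal U_v)$ is a pair of distance $S_v$. All $S_v$ have the same size, so they are the optimal sets under both semantics.

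Let $\mathcal J$ be any model of $\mathcal T$. Relate $z$, $y$ and $d_j$ to all elements of $Z^{\mathcal J}$, $Y^{\mathcal J}$ and $D_j^{\mathcal J}$, respectively. By (7) and (8) this is a simulation. Since $z,y,d_j$ satisfy $Z,Y,D_j$ in a model of $\mathcal T$, the last claim follows.

Now let $(\mathcal I',\mathcal J)$ be a pair of distance $S_v$. Extend the relation by $(a,a^{\mathcal J})$, $(b,b^{\mathcal J})$, and all $(p_{q,i,\beta},e)$ with $e\in P_{q,i,\beta}^{\mathcal I'}$. The roles, $G$ and the names $X_{i,v_i}$ are the same in $\mathcal I'$ and $\mathcal J$, and $X_{i,v_i}^{\mathcal J}\subseteq Ok^{\mathcal J}$. By (5)–(7) and the two ABoxes, the extension is a simulation into $\mathcal J$. No role assertion holds in $\mathcal U_v$, so $As(\mathcal U_v)\subseteq As(\mathcal J)$. ∎

**Lemma 4.** *Let $\mathcal U=\prod_v\mathcal U_v$. If $c_0\notin Win$, then $\mathcal U$ has no essential path. If $c_0\in Win$, then the word of every essential path is $rw$ for a run $w$, and every run that is infinite or is a proper prefix of a run arises in this way.*

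*Proof.* Write $\bar z,\bar y,\bar d_j$ for the constant tuples. By Lemma 3 and (F2) they are covered, and they are equivalent to $z,y,d_j$ in any factor.

*Step 1: low tuples.* Call a tuple *low* if all its components are among $z$, $y$ and the $p_{q,i,\beta}$. Successors of low tuples are low and are reached by roles in $\Gamma$. A low tuple carries no names other than $G,Z,Ok$, because each $X_{i,\beta}$ is empty in some factor.

Relate every low tuple to $y$, and every low tuple without $Ok$ to $z$. This is a simulation $\rho$ into any fixed factor. All successors of $b^{\mathcal U}$ are low, and $\bar y$ is a $\gamma$-successor of it for every $\gamma$. So each maximal edge from $b^{\mathcal U}$ has a covered target, and no essential path starts at $b$.

*Step 2: pure tuples.* Call $f$ *pure* if it has the form $(p_{q_v,i_v,\beta_v})_v$. It *represents* the configuration $c(v)=q_v$, and it carries no names other than $G$ and $Ok$.

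A $\gamma$-successor of $f$ satisfies $Ok$ iff, for every $v$, its $v$-th component is $p_{q',\iota(\gamma),\beta'}$ with $\beta'=v_{\iota(\gamma)}$ and $q'=\delta(q_v,\gamma,\beta')$. Such a successor exists iff $\gamma$ is enabled at $c$. It is then unique and represents $c\gamma$. We denote it by $f\gamma$.

The edge to $f\gamma$ is maximal, because no other $\gamma$-successor satisfies $Ok$. Every other $\gamma$-successor is $\preceq\bar z$ by Step 1, and $\bar z$ is itself a $\gamma$-successor of $f$. So all other maximal edges from $f$ have covered targets.

*Step 3: if some $\gamma$ is enabled at $c$, then $f$ is not covered.* Every $D\in sub(\mathcal T)$ true at $f$ is a conjunction of concepts among $G$, $Ok$ and the $\exists\gamma'.Z$. Consider the interpretation consisting of $z$, $y$ and one new element, which carries $G$ and $Ok$ and has an edge to $z$ for every letter. It is a model of $\mathcal T$. The new element satisfies $D$ but not $\exists\gamma.Ok$. Hence $\exists\gamma.Ok\in Th(f)\setminus Con(D)$.

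*Step 4: $c\in Win$ iff $f\not\preceq d_0$ and $f\not\preceq d_1$.* For the forward direction, use induction on the stage at which $c$ enters $Win$, and fix $j$. If $\mathsf{win}$ is enabled, then $\exists\mathsf{win}.Ok$ holds at $f$ and fails at $d_j$. Otherwise some $\gamma\notin\{\mathsf{win},\mathsf{all}_j\}$ is enabled, and $c\gamma$ entered $Win$ earlier. The $\gamma$-successors of $d_j$ are $z,d_0,d_1$. We have $f\gamma\not\preceq z$ because of $Ok$, and $f\gamma\not\preceq d_0,d_1$ by induction. So $f\not\preceq d_j$ by (F1).

For the converse, extend $\rho$ by all $(f,d_j)$ such that $f$ is pure and $(\ast_j)$ fails for its configuration $c$. We check that this is a simulation.

- The names of $f$ hold at $d_j$.
- A successor without $Ok$ is matched by $z$.
- A successor $f\gamma$ has $\gamma\ne\mathsf{win}$, since $(\ast_j)$ fails. If $\gamma=\mathsf{all}_j$, it is matched by $y$. Otherwise $c\gamma\notin Win$, so some $(\ast_{j'})$ fails for $c\gamma$, and $f\gamma$ is matched by $d_{j'}$.

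If $c\notin Win$, then some $(\ast_j)$ fails, and therefore $f\preceq d_j$.

*Step 5: paths from $a$.* One $r$-successor $f_0$ of $a^{\mathcal U}$ is pure, and it represents $c_0$. Every other one has a component $d_j$, and so is $\preceq\bar d_j$, which is itself an $r$-successor. Thus an essential path must begin with the edge to $f_0$.

Since $D_j$ fails at $f_0$, this edge is maximal iff $f_0\not\preceq\bar d_0$ and $f_0\not\preceq\bar d_1$. By Step 4 this means $c_0\in Win$. No role assertion holds in $\mathcal U$, so Steps 2 and 3 complete the proof. ∎

The last lemma concerns alternating machines on an initially blank circular tape with $2^n$ cells. A *working* state has, for each tape symbol, one transition that writes a symbol and moves by $\pm1$. An *existential* or *universal* state has two successor states, an *accepting* state has one, and a *halting* state has none. Steps from non-working states leave the tape and the head unchanged. Acceptance is defined inductively as usual, starting from the configurations whose state is accepting.

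**Lemma 5.** *From such a machine and $n$ in unary, one can construct in polynomial time a cell system in which $c_0\in Win$ iff the machine accepts. Its maximal runs consist of $n$ letters that choose a start cell, followed by an encoding of a maximal computation path. Each step takes one or $n+1$ letters, and the two branches of a choice use different letters.*

*Proof.* A cell state is a tuple $(p,i,\kappa,\sigma,h,m)$. The *control* $(p,i,\kappa)$ consists of a machine state, a phase $i\in\{0,\dots,n\}$ and a carry $\kappa\in\{-1,0,1\}$. It will be the same in all cells. The remaining entries are a tape symbol $\sigma$, a head bit $h$ and a match bit $m$. Addresses are read with the least significant bit first. Only the following transitions are defined.

In phase $0$ the address bit is ignored. The letters $\mathsf{ex}_0,\mathsf{ex}_1$ apply if $p$ is existential, $\mathsf{all}_0,\mathsf{all}_1$ if it is universal, and $\mathsf{win}$ if it is accepting. They replace $p$ by the corresponding successor state.

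Each tape symbol $\theta$ is also a letter. Let the phase be $0$ and let $p$ be a working state with transition $(p,\theta)\mapsto(p',\theta',\mu)$. The letter $\theta$ is undefined on cells with $h=1$ and $\sigma\ne\theta$. On the other cells it sets the control to $(p',1,\mu)$, sets $m=1$, and writes $\theta'$ if $h=1$.

In phase $i\ge1$ the letters are $(i,0)$ and $(i,1)$, and both read address bit $i$. The letter $(i,\beta)$ is undefined on cells with $h=1$ and $v_i\ne\beta$. On the other cells, write $\beta+\kappa=\beta'+2\kappa'$ with $\beta'\in\{0,1\}$, and set $m=0$ if $v_i\ne\beta'$. If $i<n$, the control becomes $(p,i+1,\kappa')$. If $i=n$, it becomes $(p,0,0)$ and $h$ takes the value of $m$.

Let $q_0=(p_0,1,0,\text{blank},0,1)$, where $p_0$ is the initial machine state. No cell has the head at first, so the first $n$ letters place it on an arbitrary cell. The choice does not matter on a blank circular tape.

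From then on exactly one cell has $h=1$. In a working state, that cell forces the next letter to be its symbol and the following $n$ letters to spell its address. The bits $\beta'$ spell this address plus $\mu$ modulo $2^n$, so exactly the correct cell receives the head.

At a universal configuration only $\mathsf{all}_0$ and $\mathsf{all}_1$ are enabled, so $(\ast_0)$ and $(\ast_1)$ together require both successors to be in $Win$. At an accepting configuration both conditions hold. At all other reachable configurations they require some successor to be in $Win$. This is the inductive definition of acceptance. ∎

**Proof of Theorem 3.** The product in Proposition 1 has at most exponentially many factors of polynomial size, so its size is at most doubly exponential. Proposition 2 gives membership in 2ExpTime.

By Propositions 1 and 2 and Lemmas 3 and 4, the setting of a cell system lacks a best approximation iff $c_0\in Win$ and there is an infinite run.

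Every language in 2ExpTime is accepted by an alternating machine in exponential space [6]. Given an input word, choose a suitable polynomially large $n$, let the machine first write that word, and make every accepting state its own successor. If this machine accepts, it has an infinite computation path. By Lemma 5, the resulting setting lacks a best approximation iff the word is accepted.

The reduction takes polynomial time, and 2ExpTime is closed under complement. The stated restrictions hold by the construction and Lemma 3. ∎

**Proof of Theorem 4.** For the upper bound, apply Proposition 2 to the doubly exponential product.

For the lower bound, use the following fixed machine. It marks its start cell and uses the other $2^n-1$ cells as a binary counter. Starting from zero, it increments the counter until it overflows, which takes $N=2^{2^n-1}$ increments. Before each increment it passes through an existential state whose two successor states coincide. After the overflow it enters an accepting state whose successor is halting.

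The cell system of Lemma 5 has size polynomial in $n$, has no infinite run, and has $c_0\in Win$. Hence a best approximation exists. At least $2^N$ distinct runs $w$, each of length at least $N$, can be extended by $\mathsf{win}$. By Lemma 4 and Proposition 2(1), every such $rw$ labels a path from the root of a syntax tree in any best approximation. Distinct words end at distinct occurrences of $\exists$. So the role depth is at least $N$, and there are at least $2^N$ occurrences. ∎

**Proof of Theorem 5.** For an element $d$ of the product $\mathcal U$ of Proposition 1, let $C_d^0$ be the conjunction of its names. Let $C_d^{m+1}$ be the conjunction of $C^0_d$ and of $\exists r.C_e^m$ for all edges $(d,r,e)$. By induction, $C_d^m$ holds at $d$ and implies every concept of role depth at most $m$ true at $d$. The assertions $C^k_{a^{\mathcal U}}(a)$ and the role assertions true in $\mathcal U$ therefore form a depth-$k$ approximation. For fixed $k$ it is computable in time polynomial in the size of $\mathcal U$.

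For the lower bound, take Example 2. Let $\mathcal I$ be the syntax forest of $\mathcal A$, closed under the inclusions $X_{i,\beta}\sqsubseteq Ok$. Obtain $\mathcal U_v$ from it by emptying each $X_{i,1-v_i}$, keeping $Ok$ exactly where an $X$-name remains, and adding $F(a)$ and $E(b)$. Then $(\mathcal I,\mathcal U_v)$ is a pair of distance
$$S_v=\{E,F,Ok\}\cup\{X_{i,1-v_i}\mid 1\le i\le n\}.$$
As in Lemma 3, every distance contains one of these sets, so they are the optimal sets. If $(\mathcal I',\mathcal J)$ has distance $S_v$, then a homomorphism from the syntax forest of $\mathcal A$ to $\mathcal I'$ is also a homomorphism from $\mathcal U_v$ to $\mathcal J$. So $\mathcal U_v$ is a least model.

For $w\in\{0,1\}^n$ and $g:\{0,1\}^n\to\{0,1\}$, put
$$B_w=Ok\sqcap L_{1,w_1}\sqcap\dots\sqcap L_{n,w_n},\qquad D_g=\mathop{\sqcap}_w\exists s_{g(w)}.B_w .$$
In $\mathcal U_v$, a node for $K$ satisfies every $B_w$. A node for $K_{i,\beta}$ satisfies $B_w$ iff $v_i=\beta\ne w_i$. Hence the node for $C_j$ always satisfies $\exists s_j.B_w$, and it satisfies $\exists s_{1-j}.B_w$ iff $w\ne v$. It therefore satisfies $D_g$ iff $g(v)=j$.

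Consequently, $\exists r.D_g(a)$ is true throughout $\mathcal M$ for every $g$. If $g(v)\ne g'(v)$, then $\exists r.(D_g\sqcap D_{g'})(a)$ fails in $\mathcal U_v$.

Let $\mathcal B$ be a depth-2 approximation. It contains no role assertion, since none holds in $\mathcal U_v$. Its syntax forest, closed under the inclusions $X_{i,\beta}\sqsubseteq Ok$, maps homomorphically into every $\mathcal U_v$. So this forest satisfies the disjointness axioms and is a model of $(\mathcal T,\mathcal B)$.

In the forest, $a$ has an $r$-successor satisfying $D_g$ for each $g$, because $\exists r.D_g$ has role depth two. By the homomorphisms, no successor serves two different functions. Thus $\mathcal B$ has at least $2^{2^n}$ occurrences of $\exists r$. ∎
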